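# ON WARM-STARTING THE HOMOGENEOUS SELF-DUAL MODEL FROM A PARTLY WRONG SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that we can predict a primal-dual solution of a linear program with $n$ variables. The prediction is right to within a factor $\rho$, except in $k$ unknown positions where it is arbitrarily wrong and may misidentify the active set. Given a bound $q\ge\max\{k,\rho\}$, a reweighted interior-point method for the homogeneous self-dual (HSD) model identifies every variable of size greater than $\varepsilon$ after solving $O(q\log^2 n\,((k+1)\log n+\log(R/\varepsilon)))$ Newton systems. Here $R$ bounds the size of the solution, in units set by the prediction. The dimension enters only through logarithms, and the matrix is arbitrary. For $\varepsilon$ below the smallest positive variable, this determines the optimal value, and also the optimal basis if the primal and dual optima are unique. The bound extends to convex quadratic programs. For linear programs we also show that a prediction of the active set alone, with at most $k$ errors, allows the same identification in $O(k^3\log n\log(R/\varepsilon))$ parallel rounds of $n+1$ Newton systems each. All results are in exact arithmetic.

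**AMS Subject Classification:** 90C05, 90C20, 90C31, 90C51
**Keywords:** Linear Optimization, Self-Dual Embedding, Warm Start, Interior-Point Method, Sparsity, Parallel Complexity

## 1 Preliminaries

Our setting is the primal-dual pair

$$P:\ \min\{c^Tx : Ax=b,\ x\ge0\},\qquad D:\ \max\{b^Ty : A^Ty+z=c,\ z\ge0\}.$$

**Assumption A:** The $m\times n$ matrix $A$ has full row rank.

Neither problem is assumed to be feasible. Put $N:=n+1$, $v:=(x,\tau)$ and $w:=(z,\kappa)$, and define the subspace

$$V:=\{(v,w) : Ax=b\tau,\ \ A^Ty+z=c\tau,\ \ b^Ty-c^Tx=\kappa\ \text{ for some } y\}.\tag{1}$$

We call a nonzero, nonnegative point of $V$ a *solution*. Up to scaling, these are the optimal solutions of the HSD model of Ye, Todd and Mizuno [19]; see also [18]. A solution with $\tau>0$ gives optimal solutions of $P$ and $D$, and a solution with $\kappa>0$ certifies that one of them is infeasible.

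A *Newton system* asks for the point of $V$ that satisfies

$$d_iv_i+w_i=f_i,\qquad i=1,\dots,N,\tag{2}$$

where $d>0$ and $f$ are given. It reduces to normal equations in $A\Delta A^T$, with $\Delta$ positive diagonal, and two right-hand sides. We measure complexity by the number of such systems.

Freund [8] associated with each starting point $(v^0,w^0)>0$ a natural norm, which equals $(w^0)^Tv+(v^0)^Tw$ on the nonnegative orthant. Under some simplifying presumptions, he estimated that a short-step HSD method stops after about $8\sqrt{\vartheta}$ times a sum of logarithms of iterations, where the barrier parameter $\vartheta$ is of order $N$. The leading instance-dependent term in that sum is the logarithm of the natural norm of the solution. He asked what governs the rate of convergence, and whether starting points built from related problems can improve the rate as well as the logarithms [8, Remarks 4.2 and 4.4].

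Later work on warm starts has mainly improved the logarithms. The analyses in [20, 9, 16, 2] either require the old point to be close to the new central path, or leave the factor $\sqrt N$ in place. Lee and Sidford [11] replace $\sqrt N$ by $\sqrt m$, up to logarithmic factors, but this does not depend on the quality of a prediction. In practice, warm-starting an interior-point method remains difficult [15]. Recent strongly polynomial and matrix-multiplication-time algorithms (see [22] and [21]) bound the total arithmetic on arbitrary instances, which is a different question.

We show that a good prediction removes the factor $\sqrt N$, even when the prediction is infeasible and has the wrong active set. Suppose that all but $k$ of the predicted values are right to within a factor $\rho$, and let $q\ge\max\{k,\rho\}$. Then

$$O\!\left(q\log^2N\,\big((k+1)\log N+\log(R/\varepsilon)\big)\right)\tag{3}$$

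Newton systems suffice to identify all variables larger than $\varepsilon$; see Theorem 3.1. The number $R$ bounds the natural norm of the solution. The positions of the $k$ errors are unknown, and their sizes enter only through $\log(R/\varepsilon)$. The result applies to infeasible instances, and Theorem 3.2 extends it to convex quadratic programs. We know of no earlier bound that is polylogarithmic in $N$ and tolerates both kinds of error.

If only the active set is predicted, with at most $k$ errors, we obtain

$$O\!\left(k^3\log N\,\log(R/\varepsilon)\right)\tag{4}$$

*rounds* of $N$ independent Newton systems; see Theorem 4.1. In particular, the parallel complexity of a linear program is controlled by the sparsity of an optimal solution, whatever the rank of $A$. Exhaustive search over supports would need about $N^k$ processors, whereas our total work is polynomial.

Several ingredients come from earlier work. Increasing the weights of violated constraints, so that a few essential ones can be violated only a few times, is Clarkson's idea [5]. Related reweighting appears in [3, 12, 7]. Weighted barriers, and exponents within $1/\log N$ of a critical value, are used in [11]. Section 4 combines coordinate rescaling as in [4] with a relative-entropy analysis of reweighted least squares as in [17]. Labels that need to be correct only for solutions of small support appear in the mean-payoff algorithm of [14]. Small support is used in [13] to reduce the number of matrix entries that must be read to solve a game.

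Section 2 defines predictions and their accuracy. Section 3 proves (3), Section 4 proves (4), and Section 5 discusses limitations and open questions.

## 2 Predictions and their Accuracy

A *prediction* is a pair $(\hat v,\hat w)\ge0$ in which exactly one of $\hat v_i,\hat w_i$ is positive for each $i$. It need not lie in $V$. It defines new coordinates

$$(u_i,s_i):=\begin{cases}(\hat w_iv_i,\ w_i/\hat w_i)&\text{if }\hat w_i>0,\\ (\hat v_iw_i,\ v_i/\hat v_i)&\text{if }\hat v_i>0,\end{cases}$$

in which the prediction is $u=0$, $s=(1,\dots,1)$. This change preserves the products $v_iw_i=u_is_i$ and the form of (2). From now on we regard $V$ as a subspace of points $p=(u,s)$.

**Proposition 2.1** *The subspace $V$ has dimension $N$. For all $(u,s),(u',s')\in V$,*

$$u^Ts=0\qquad\text{and}\qquad u^Ts'+s^Tu'=0.\tag{5}$$

*Moreover, in any $N$-dimensional subspace on which $u^Ts\ge0$, every system of the form (2) has a unique solution.*

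**Proof:** By Assumption A, the $m+N$ equations in (1) are independent and $y$ is determined by $(v,w)$. Hence $\dim V=N$. Substitution gives $x^Tz+\tau\kappa=0$ on $V$, and polarization gives the second identity. If $d_iu_i+s_i=0$ for all $i$, then $0\le u^Ts=-\sum_i d_iu_i^2$, so $u=s=0$. The linear map defined by (2) is therefore injective, and hence bijective. ∎

In particular, every solution $p^*=(u^*,s^*)$ satisfies $u_i^*s_i^*=0$ for all $i$.

**Definition 2.1** *Let $\rho\ge1$. The prediction is **$(k,\rho)$-accurate** for a solution $p^*$ if there is a set $O$ of at most $k$ indices, the **outliers**, such that*

$$1\le s_i^*\le\rho\qquad\text{for all } i\notin O.$$

Solutions may be rescaled, so only the ratio of the two bounds matters. Nothing is required of the outliers, and $u_i^*=0$ for $i\notin O$.

**Definition 2.2** *A set $J$ of indices is **$\varepsilon$-correct** for $p^*$ if $u_i^*\le\varepsilon$ for all $i\notin J$ and $s_i^*\le\varepsilon$ for all $i\in J$.*

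Thus $J$ lists the pairs in which the predicted roles should be exchanged, and it is right about every pair containing a variable larger than $\varepsilon$. Let $B$ be the set of indices at which $v_i$ is the positive member of its pair after these exchanges. Write $B':=B\setminus\{N\}$.

**Proposition 2.2** *Let $J$ be $\varepsilon$-correct for $p^*$, where $\varepsilon$ is less than the smallest positive entry of $p^*$.*

*(i) If $\tau^*+\kappa^*>0$, then $P$ and $D$ have optimal solutions if and only if $N\in B$.*

*(ii) If $\tau^*>0$, then $A_{B'}x_{B'}=b$ is solvable, and $c_{B'}^Tx_{B'}$ equals the optimal value for each of its solutions.*

*(iii) If $\tau^*>0$ and $P$ and $D$ have unique optimal solutions, then $B'$ is the optimal basis.*

**Proof:** The set $B$ contains the support of $v^*$ and is disjoint from the support of $w^*$. This gives (i). For (ii), the point $x^*/\tau^*$ solves the system, and $c_{B'}=A_{B'}^Ty^*/\tau^*$. For (iii), unique optima are strictly complementary by the Goldman–Tucker theorem, so $B'$ is the support of $x^*$. A nonzero vector in the kernel of $A_{B'}$ would give a second primal optimum. A nonzero vector in the kernel of $A_{B'}^T$ would give a second dual optimum. ∎

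## 3 Behavior of a Warm-Started Method

Fix a parameter $q\ge1$, and set

$$\gamma:=\frac1{1+\ln N},\qquad a:=1-\gamma,\qquad \eta:=\frac{\gamma^2}{1000\,q},\qquad \varphi(t):=\frac{t^a}{1+t^a}.$$

On $(0,\infty)$ the function $\varphi$ is increasing and concave, and $t\varphi'(t)=a\varphi(t)(1-\varphi(t))$.

The method maintains a vector $u>0$, positive weights $\lambda$ with sum one, and two positive scalars $h$ and $\mu$. These determine

$$\varphi_i:=\varphi(u_i/h),\qquad g_i:=\lambda_i+\frac{\varphi_i}{q},\qquad \sigma_i:=\frac{\mu g_i}{u_i},\qquad e_i:=1-\frac{a\varphi_i(1-\varphi_i)}{q\,g_i}.$$

Note that $\gamma\le e_i\le1$.

**Algorithm 1.** Start with $u_i=1$, $\lambda_i=1/N$, $h=1/q$ and $\mu=1$. Repeat the following steps.

1. While $\sum_i\varphi_i>4q$, double $h$.
2. Solve the Newton system
$$(du,ds)\in V,\qquad ds_i+\frac{e_i\sigma_i}{u_i}\,du_i=\sigma_i\quad(i=1,\dots,N).$$
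Put $r_i:=du_i/u_i$ and $\xi_i:=\eta r_i$.
3. If $|\xi_i|\le1/2$, set $u_i^+:=u_i(1+\xi_i)$. Otherwise set $u_i^+:=u_i$, and call $i$ *frozen* in this iteration.
4. Set $\lambda_i^+:=\lambda_i(1+\xi_i^2)/Z$, where $Z:=\sum_j\lambda_j(1+\xi_j^2)$. Set $\mu^+:=(1+\eta)\mu$.

After $T$ iterations the output is $J_T:=\{i:u_i\ge\sqrt\mu\}$.

The pair $(u,\sigma)$ can be viewed as a new starting point for the HSD model. The natural norm of a fixed solution $p^*$ with respect to this point is

$$\Phi:=(u^*)^T\sigma+(s^*)^Tu.$$

By (5), a move along the Newton direction leaves $\Phi$ unchanged, while the method raises the products $u_i\sigma_i$. The step $\eta$ is too long to be taken in every coordinate, and freezing a coordinate can increase $\Phi$. The term $\varphi_i/q$ limits this increase for the well-predicted indices, and the term $\lambda_i$ limits it for the outliers.

Our main result is:

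**Theorem 3.1** *Suppose that the prediction is $(k,\rho)$-accurate for a solution $p^*$. Let $q\ge\max\{k,\rho\}$ and $R\ge\max\{1,\|p^*\|_1\}$. Then for every $T\ge0$ the set $J_T$ is $\varepsilon_T$-correct for $p^*$, where*

$$\varepsilon_T:=2R\,N^{5k+1}\exp\!\left(-\frac{T}{3000\,q\,(1+\ln N)^2}\right).\tag{6}$$

*In particular, for $0<\varepsilon\le R$, an $\varepsilon$-correct set is found after the number of Newton systems given in (3).*

For the proof we define

$$\Psi:=\max\{\Phi,\ qh/2\},\qquad \delta:=\frac{\eta^2}{\gamma^2}=\frac{\eta}{1000\,q}.$$

The next four lemmas are under the hypotheses of the theorem.

**Lemma 3.1** *Step 1 terminates and does not increase $\Psi$.*

**Proof:** Termination follows because $\varphi(t)\to0$ as $t\to0$. Suppose that $h$ is about to be doubled. The outliers contribute at most $k\le q$ to $\sum_i\varphi_i$. Since $\varphi(t)\le t^a$, Hölder's inequality gives

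$$3q<\sum_{i\notin O}(u_i/h)^a\le N^\gamma\Big(\sum_{i\notin O}u_i/h\Big)^a.$$

Now $N^\gamma<3$ and $q^{1/a}\ge q$. Therefore $qh<\sum_{i\notin O}u_i\le(s^*)^Tu\le\Phi$. The new value of $qh/2$ is thus less than $\Phi$. Doubling $h$ decreases $\sigma$, so it does not increase $\Phi$. ∎

**Lemma 3.2** *In Step 2, $\sum_ig_i\xi_i^2\le5\delta$. Every frozen index satisfies $u_i\le2qh\,g_i$.*

**Proof:** After Step 1 we have $\sum_ig_i\le5$. Since $ds_i=\sigma_i(1-e_ir_i)$, equation (5) gives

$$0=du^Tds=\mu\sum_ig_ir_i(1-e_ir_i).$$

Hence

$$\gamma\sum_ig_ir_i^2\le\sum_ig_ir_i\le\Big(5\sum_ig_ir_i^2\Big)^{1/2},$$

which proves the first assertion.

If $u_i\ge h$, then $g_i\ge1/(2q)$, so $\xi_i^2\le10q\delta<1/4$ and $i$ is not frozen. If $u_i<h$, then $\varphi_i\ge u_i/(2h)$, and so $u_i\le2h\varphi_i\le2qh\,g_i$. ∎

Let $\sigma^+$ denote the value of $\sigma$ after Step 4, before the next Step 1.

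**Lemma 3.3** *For every $i$,*

$$\sigma_i^+\le\sigma_i+\eta\,ds_i+\sigma_i(\eta^2+5\xi_i^2).\tag{7}$$

*Also, $u_i^+=u_i+\eta\,du_i$ if $i$ is not frozen, and $u_i^+\le u_i+\eta\,du_i+2u_i\xi_i^2$ if it is.*

**Proof:** We drop the subscript $i$. Note that $\sigma+\eta\,ds=\sigma(1+\eta-e\xi)$, and that $\lambda^+\le(1+\xi^2)\lambda$ because $Z\ge1$.

Suppose first that $|\xi|\le1/2$. Concavity of $\varphi$ gives

$$\lambda+\varphi(u^+/h)/q\le g\,(1+(1-e)\xi).$$

Therefore

$$\frac{\sigma^+}{\sigma}\le(1+\eta)(1+\xi^2)X,\qquad X:=1-\frac{e\xi}{1+\xi}.$$

We have both $X\le2$ and $X\le1-e\xi+2\xi^2$. Using $\eta\le1/8$ and $\eta|\xi|\le(\eta^2+\xi^2)/2$, we obtain

$$\frac{\sigma^+}{\sigma}\le(1+\eta)(1-e\xi+4\xi^2)\le1+\eta-e\xi+\eta^2+5\xi^2.$$

Suppose next that $|\xi|>1/2$, so that $|\xi|\le2\xi^2$. Then

$$\frac{\sigma^+}{\sigma}\le(1+\eta)(1+\xi^2)\le1+\eta-e\xi+5\xi^2,$$

and $u^+-(u+\eta\,du)=-u\xi\le2u\xi^2$. ∎

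**Lemma 3.4** *Steps 2–4 give $\displaystyle\Psi^+\le\Psi\,\exp(41q\delta)\prod_{i\in O}(1+\xi_i^2)^5$.*

**Proof:** These steps do not change $h$, so it suffices to bound $\Phi^+$. Multiply the estimates of Lemma 3.3 by $u_i^*$ and $s_i^*$, respectively, and sum. The first-order terms cancel, since $(u^*)^Tds+(s^*)^Tdu=0$ by (5).

The error terms from the outliers total at most

$$\sum_{i\in O}(u_i^*\sigma_i+s_i^*u_i)(\eta^2+5\xi_i^2)\le\Psi\Big(\eta^2+5\sum_{i\in O}\xi_i^2\Big).$$

An index $i\notin O$ has $u_i^*=0$, so it contributes only if it is frozen. By Lemma 3.2, these contributions total at most

$$\sum_{i\ \mathrm{frozen}}2\rho\,u_i\xi_i^2\le4\rho qh\sum_ig_i\xi_i^2\le20\rho qh\delta\le40q\delta\,\Psi.$$

Since $\eta^2\le q\delta$, we conclude that

$$\Phi^+\le\Psi\Big(1+41q\delta+5\sum_{i\in O}\xi_i^2\Big),$$

which implies the assertion. ∎

**Proof of Theorem 3.1:** Initially $u_i=1$, $\sigma_i\le2$ and $qh=1$, so $\Psi\le2R$.

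By Lemma 3.2, $Z\le1+5\delta$ in every iteration. Write $\xi_i(t)$ for the value of $\xi_i$ in iteration $t$. Each $\lambda_i$ starts at $1/N$ and never exceeds one. After $T$ iterations we therefore have

$$\prod_{t=1}^{T}\big(1+\xi_i(t)^2\big)\le N\exp(5\delta T)\qquad\text{and}\qquad\lambda_i\ge\frac{\exp(-5\delta T)}{N}.\tag{8}$$

Apply the first inequality to each of the at most $k\le q$ outliers. Lemmas 3.1 and 3.4 then give

$$\Psi\le2R\,N^{5k}\exp(66q\delta T).$$

Together with the second inequality in (8), this yields

$$\frac{\Psi}{\lambda_i}\le2R\,N^{5k+1}\exp(71q\delta T)\le2R\,N^{5k+1}\exp(0.12\,\eta T).\tag{9}$$

If $i\in J_T$, then $s_i^*\le\Psi/u_i\le\Psi/\sqrt\mu$. If $i\notin J_T$, then $\sigma_i\ge\mu\lambda_i/u_i\ge\sqrt\mu\,\lambda_i$, and so $u_i^*\le\Psi/(\lambda_i\sqrt\mu)$.

Finally, $\sqrt\mu=(1+\eta)^{T/2}\ge\exp(0.49\,\eta T)$. By (9), both bounds are at most $2RN^{5k+1}\exp(-\eta T/3)=\varepsilon_T$. ∎

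Apart from its Newton system, each iteration takes $O(N)$ operations and evaluations of $\varphi$. Each doubling of $h$ costs the same. Because $qh\le2\Psi$, the first $T$ iterations contain $O(1+T+k\log N+\log R)$ doublings.

**Remark 3.1 Unknown Parameters.** *Algorithm 1 depends only on $q$. Suppose that $\max\{k,\rho\}\le N$ and that the primal and dual optima are unique. One can run the values $q=1,2,4,\dots,2^{\lceil\log_2N\rceil}$ in turn, and stop as soon as one of the candidate bases is verified to be optimal. This costs a further factor $O(\log N)$. Running an ordinary HSD method alongside preserves its worst-case bound.*

**Remark 3.2 Nearby Problems.** *Suppose that each entry of $(\hat v,\hat w)$ is within $\Delta$ of the corresponding entry of some solution. Then the prediction is $(k,3)$-accurate for twice that solution, where $k$ is the number of positive predicted entries below $2\Delta$. The rate thus depends on the number of uncertain entries.*

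**Remark 3.3 A Cold Start for Basis Pursuit.** *Consider $\min\{\|x\|_1:Ax=b\}$. Suppose that a feasible $x^*$ has $k$ nonzero entries. Suppose also that some $y$ satisfies $A_j^Ty=\operatorname{sign}x_j^*$ on the support and $|A_j^Ty|\le1-\nu$ elsewhere, where $0<\nu\le1$. In standard form, the trivial prediction $\hat x=0$, $\hat z=(1,\dots,1)$, $\hat\tau=1$, $\hat\kappa=0$ is $(k,2/\nu)$-accurate. Hence (3) applies with $q=\max\{k,2/\nu\}$. For comparison, the global linear rate proved for reweighted least squares in [10] assumes a null-space property and has a contraction factor of the form $1-\Theta(1/n)$.*

We close this section by extending the theorem to quadratic problems. For $p=(u,s)$ and $p'=(u',s')$, write

$$Q(p):=u^Ts,\qquad\langle p,p'\rangle:=u^Ts'+s^Tu'.$$

Let $L\subset\mathbb R^N\times\mathbb R^N$, $N\ge2$, be an $N$-dimensional subspace on which $Q\ge0$, and let $\bar p^{\,0}$ be a given point. We now seek $p^*\ge0$ in $\bar p^{\,0}+L$ with $Q(p^*)=0$.

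This covers monotone linear complementarity problems. It also covers the optimality conditions

$$Ax=b,\qquad A^Ty+z=c+Gx$$

of a quadratic program with positive semidefinite Hessian $G$. Predictions and accuracy are defined as in Section 2, except that $p^*$ cannot be rescaled.

We use a homogenization in the manner of [1]. Algorithm 1 is changed in three ways.

- We add an index $0$, with $u_0=1$ initially, $g_0=e_0=1$ throughout, and $\sigma_0=\mu/u_0$. It takes part only in Steps 2 and 3.
- We maintain a point $\bar p\in\bar p^{\,0}+L$, initially $\bar p^{\,0}$. In Step 2, $V$ is replaced by the subspace of directions
$$(du,ds)=\ell+du_0\,\bar p,\qquad ds_0=-\langle\bar p,\ell\rangle-du_0\,Q(\bar p),\qquad \ell\in L,\ du_0\in\mathbb R.\tag{10}$$
- After Step 3 we set $\bar p^{\,+}:=\bar p+\eta\ell/u_0^+$.

**Theorem 3.2** *Suppose that the prediction is $(k,\rho)$-accurate for a solution $p^*$ of this problem. Let $q\ge\max\{k,\rho\}$ and $R\ge1+\|p^*\|_1+Q(\bar p^{\,0}-p^*)$. Then the modified method returns a set $J_T$ that is $\varepsilon_T$-correct for $p^*$, with $\varepsilon_T$ given by (6).*

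**Proof:** The subspace (10) has dimension $N+1$, and on it

$$du^Tds+du_0\,ds_0=Q(\ell)\ge0.$$

The Newton system is therefore uniquely solvable. Including index $0$, we have $\sum_ig_i\le6$, and the proof of Lemma 3.2 gives $\sum_ig_i\xi_i^2\le6\delta$. Its assertion about frozen indices remains true. Index $0$ is never frozen, so $u_0^+\ge u_0/2$, and it satisfies (7). Moreover,

$$Q(\ell)=\mu\sum_{i=0}^Ng_ir_i(1-e_ir_i)\le\frac{6\mu}{4\gamma}.$$

Put $\tilde p:=\bar p-p^*\in L$, and redefine

$$\Phi:=(u^*)^T\sigma+(s^*)^Tu+\sigma_0+u_0\,Q(\tilde p).$$

All terms are nonnegative, so Lemma 3.1 still holds. Initially $\Psi\le2R$. Using (10) and $Q(p^*)=0$, we compute

$$\begin{aligned}(u^*)^Tds+(s^*)^Tdu+ds_0&=-\langle\tilde p,\ell\rangle-du_0\,Q(\tilde p),\\ u_0^+Q(\tilde p^{\,+})-u_0Q(\tilde p)&=\eta\big(\langle\tilde p,\ell\rangle+du_0\,Q(\tilde p)\big)+\eta^2Q(\ell)/u_0^+.\end{aligned}$$

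The first-order terms in $\Phi^+-\Phi$ again cancel. There are two new error terms. One is $\eta^2Q(\ell)/u_0^+\le3\delta\sigma_0$. The other comes from (7) for index $0$ and is at most $31\delta\sigma_0$. The frozen indices outside $O$ now contribute at most $48q\delta\Psi$.

Thus Lemma 3.4 holds with $83$ in place of $41$, and (8) holds with $6$ in place of $5$. The constant $71$ in (9) becomes $83+30+6=119$. Since $119q\delta\le0.12\,\eta$, the rest of the proof is unchanged. ∎

If $\varepsilon_T$ is less than the smallest positive entry of $p^*$, then $p^*$ satisfies the linear equations $s_i=0$ for $i\in J_T$ and $u_i=0$ for $i\notin J_T$. Any two points of $\bar p^{\,0}+L$ that satisfy them differ by some $\ell$ with $Q(\ell)=0$. When $G$ is positive definite, these equations therefore determine the optimal $x$ exactly. Strict complementarity is not needed.

## 4 Theory for Predictions of the Active Set Alone

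We return to $P$ and $D$, and assume nothing about the accuracy of the predicted magnitudes. They may all be taken equal to one. The number of errors in the predicted active set is the number of positive entries of $u^*$. For example, if a predicted basis and an optimal basis differ in $j$ exchanges, this number is at most $2j$.

The main tool is a test for a single index $j$. Fix an integer $k\ge1$, and set

$$\alpha:=\frac1{4000k^2},\qquad S:=\left\lceil\frac{200k(1+\ln N)}{\alpha}\right\rceil=O(k^3\log N).$$

**Test$(V,j)$.** Start with $\omega_i=k/N$ for all $i$. Repeat the following steps $S$ times.

1. Find $(u,s)\in V$ such that $u_i/\omega_i+s_i=1$ for $i\ne j$ and $u_j/\omega_j+s_j=9/8$.
2. Put $r_i:=u_i/\omega_i$, and record $U:=\max\{u_j,0\}$.
3. Multiply each $\omega_i$ by $1+\alpha(r_i^2-1)/2$. If now $\sum_i\omega_i>k$, scale $\omega$ so that the sum equals $k$.

Answer YES if the average $\bar U$ of the recorded values is at least $1/8$. Otherwise answer NO.

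**Lemma 4.1** *Let $p^*$ be a solution whose entries are at most one, and suppose that $u^*$ has at most $k$ positive entries. If $u_j^*\ge1/4$, the test answers YES. If $s_j^*\ge1/4$, it answers NO.*

**Proof:** The two identities in (5) give

$$\sum_i\omega_ir_i(1-r_i)+\frac{u_j}8=0,\qquad\sum_iu_i^*(1-r_i)+\frac{u_j^*}8+\sum_is_i^*\omega_ir_i=0.\tag{11}$$

The first implies $\sum_i\omega_ir_i^2\le\frac98\sum_i\omega_i|r_i|$. Since $\sum_i\omega_i\le k$, the Cauchy–Schwarz inequality yields

$$\sum_i\omega_ir_i^2\le\tfrac{81}{64}k\qquad\text{and}\qquad U\le\tfrac98k.\tag{12}$$

Consider the relative entropy

$$E:=\sum_i\Big(u_i^*\ln\frac{u_i^*}{\omega_i}-u_i^*+\omega_i\Big)\ge0,$$

with $0\ln0=0$. Because $\sum_iu_i^*\le k$, initially $E\le k(1+\ln N)$. Scaling $\omega$ from a total $k'>k$ down to $k$ changes $E$ by at most $k-k'+k\ln(k'/k)\le0$. Each iteration therefore satisfies

$$E^+-E\le\frac\alpha2\sum_i\omega_i(r_i^2-1)-\sum_iu_i^*\ln\Big(1+\frac\alpha2(r_i^2-1)\Big).\tag{13}$$

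Call an iteration *regular* if $\alpha r_i^2\le1/2$ for every $i$ with $u_i^*>0$.

*Regular iterations.* If $\alpha r^2\le1/2$, then $\alpha(r+1)^2\le2$. The inequality $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$ then gives

$$\ln\Big(1+\frac\alpha2(r^2-1)\Big)\ge\alpha(r-1)+\frac\alpha2(r-1)^2-\frac{\alpha^2}4(r-1)^2(r+1)^2\ge\alpha(r-1).$$

Substituting this in (13) and using both equations in (11), we obtain

$$\frac{E^+-E}{\alpha}\le-\sum_i\omega_i\Big[\frac{(r_i-1)^2}2+s_i^*r_i\Big]+\frac{u_j-u_j^*}8.$$

Every bracket is nonnegative. This is clear for $r_i\ge0$, and for $r_i<0$ it follows from $(r_i-1)^2/2\ge2|r_i|$ and $s_i^*\le1$.

If $s_j^*\ge1/4$, then $u_j^*=0$ and the $j$th term of the sum is at least $U/4$. Hence

$$\frac{E^+-E}{\alpha}\le\begin{cases}(U-1/4)/8&\text{if }u_j^*\ge1/4,\\ -U/8&\text{if }s_j^*\ge1/4.\end{cases}\tag{14}$$

*Irregular iterations.* In any iteration, (12) and (13) give $E^+-E\le2\alpha k$. Using $U\le9k/8$, we see that (14) remains true in an irregular iteration if $3k$ is added to its right side.

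We next count these iterations. By (12), the scaling in Step 3 divides $\omega$ by at most $1+\alpha$. Each $\omega_i$ is thus multiplied in every iteration by at least

$$\frac{1-\alpha/2}{1+\alpha}\ge\exp(-2\alpha).$$

When $\alpha r_i^2>1/2$, it is multiplied by at least $\frac54\exp(-2\alpha)$. Since $\omega_i$ starts at $k/N$ and never exceeds $k$, the latter case occurs at most $5(\ln N+2\alpha S)$ times. The number $I$ of irregular iterations therefore satisfies

$$I\le5k(\ln N+2\alpha S).$$

*Summation.* Sum (14) over all iterations, with the extra term for the irregular ones, and use $E\ge0$. We obtain $\bar U\ge1/4-8\Gamma$ if $u_j^*\ge1/4$, and $\bar U\le8\Gamma$ if $s_j^*\ge1/4$, where

$$\Gamma:=\frac{k(1+\ln N)}{\alpha S}+\frac{3kI}{S}\le\frac1{200}+\frac{15k^2\ln N}{S}+30k^2\alpha<\frac1{64}.$$

This proves both assertions. ∎

For $d>0$, let $V_d$ be the image of $V$ under the map $(u_i,s_i)\mapsto(u_i/d_i,\ d_is_i)$. It satisfies (5), and its Newton systems are Newton systems for $V$. Lemma 4.1 therefore applies to it.

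**Algorithm 2.** Start with $d_i=1$ for all $i$. In each stage, run Test$(V_d,j)$ for all $j$ in parallel. Double $d_j$ if the answer is YES, and halve it otherwise. After the last stage, output $J:=\{i:d_i\ge1\}$.

**Theorem 4.1** *Suppose that $p^*$ is a solution for which $u^*$ has at most $k$ positive entries, where $k\ge1$. Let $R\ge\|p^*\|_\infty$ and $0<\varepsilon\le R/2$. After $\lceil\log_2(R/\varepsilon)\rceil$ stages, the output of Algorithm 2 is $\varepsilon$-correct for $p^*$. The computation consists of $O(k^3\log N\log(R/\varepsilon))$ rounds, each of $N$ independent Newton systems.*

**Proof:** Let

$$M:=\max_i\max\{u_i^*/d_i,\ d_is_i^*\}.$$

Apply Lemma 4.1 to the image of $p^*/M$ in $V_d$. It shows that each of the scaled entries $u_i^*/d_i$ and $d_is_i^*$ that is at least $M/4$ is halved in the next stage. Every other entry is at most doubled. Hence each stage reduces $M$ by a factor of at least two.

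Initially $M\le R$, so at the end $M\le\varepsilon$. If $d_i\ge1$, then $s_i^*\le M/d_i\le\varepsilon$. If $d_i<1$, then $u_i^*\le Md_i\le\varepsilon$. ∎

**Corollary 4.1** *Suppose that $P$ has an optimal solution $x^*$ with at most $k$ nonzero entries, $k\ge1$, and let $(y^*,z^*)$ be optimal for $D$. Suppose that all positive entries of $(x^*,z^*,1)$ lie in $[2^{-\Lambda},2^{\Lambda}]$, where $\Lambda\ge1$. Given $k$ and $\Lambda$, one can compute a set $B'$ that contains the support of $x^*$ and avoids the support of $z^*$. The computation has arithmetic depth $O(k^3\Lambda\log^3N)$ and uses a number of operations polynomial in $N$, $k$ and $\Lambda$.*

**Proof:** Use the prediction $\hat x=0$, $\hat z=(1,\dots,1)$, $\hat\tau=1$, $\hat\kappa=0$. Then $u^*=(x^*,0)$ and $s^*=(z^*,1)$. Apply Theorem 4.1 with $R=2^\Lambda$ and $\varepsilon=2^{-\Lambda-1}$. A nonsingular linear system of order $O(N)$ can be solved in arithmetic depth $O(\log^2N)$ with polynomially many operations [6]. ∎

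By Proposition 2.2, the optimal value then follows from one linear system.

## 5 Conclusions and Open Questions

Theorems 3.1 and 3.2 show that information about a solution can improve the rate of an interior-point method. For a $(k,\rho)$-accurate prediction, the number of Newton systems per digit of accuracy is $O(\max\{k,\rho\}\log^2N)$, after an initial delay. Theorem 4.1 shows that for linear programs the magnitudes need not be predicted at all, if Newton systems can be solved in parallel.

These results have limits.

- They concern new methods, and make no claim about existing solvers or floating-point behavior. We have not optimized the constants.
- Up to logarithms, (3) improves on the $\sqrt N$ bound only when $\max\{k,\rho\}(k+1)$ is small compared with $\sqrt N$.
- Algorithm 2 reduces the number of rounds, but not the total number of systems.
- On degenerate problems the methods identify the variables that are positive in $p^*$, but need not produce a feasible point.

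Three questions remain open. Can the term of order $k^2$ in (3) be reduced to order $k$, the number of exchanges needed to repair the basis? Can a prediction of the active set alone be exploited with a *total* number of Newton systems polynomial in $k$, $\log N$ and $\log(R/\varepsilon)$? Finally, our proofs use the fact that the outliers are fixed coordinates. Is there an analogue for semidefinite programs in which the prediction error has low rank?
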